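# Why Does Online BP Training Converge? A Proof From One Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Zhang, and Jing proved two theorems on the online backpropagation (BP) training procedure: the gradient of the error function tends to zero (weak convergence), and, under any one of three further conditions, the weights tend to a stationary point (strong convergence). We give a short, self-contained proof of both. It rests on one inequality, which comes from the mean value theorem and holds across any number of consecutive training cycles. Across one cycle, it shows that the error converges. Across many cycles, it then shows that the gradient tends to zero. The usual passage from a summable series to a vanishing lower limit, and from there to the limit, is not needed.**

***Index Terms*—Backpropagation (BP), incremental gradient method, online training, strong convergence, weak convergence.**

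## I. Introduction

Online BP training runs through a finite set of examples in cycles and corrects the weights after each example. A correction follows the gradient of only one term of the error function $E$, so it may increase $E$. Xu, Zhang, and Jing [1] showed that the procedure converges nonetheless. Our purpose is to prove their Theorems A and B more simply.

Deterministic analyses of the procedure go back at least to [2] and [3]. Write $x_m$ for the weights at the start of cycle $m$ and $\eta_m$ for the learning rate of that cycle. The standard proof of weak convergence, which [1] shares with Bertsekas and Tsitsiklis [4], has four stages. First, a cycle is rewritten as a batch gradient step plus an error vector, and that vector is estimated. Second, the result is inserted into a quadratic upper bound for $E$ (the descent lemma). Third, summation gives

$$\sum_{m=0}^{\infty}\eta_m\|\nabla E(x_m)\|^2<\infty, \tag{1}$$

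and hence $\liminf\|\nabla E(x_m)\|=0$. Fourth, the lower limit is upgraded to a limit.

The fourth stage has received the most attention. In [1], [4], and [5], it is an argument by contradiction about passages of the gradient norm between two levels. Arguments of this kind have been condensed into general statements about sequences [6]–[9], which remain in current use [10, Lemma A.3]. The short proof of Dereich and Kassing [11] contradicts (1) by constructing infinitely many disjoint intervals on which the gradient stays large. Under additional smoothness, one can instead combine (1) with a second recursion, for the squared gradient norm [12].

The work closest to ours groups the iterations into *time windows*, a classical device of stochastic approximation [13]. Tadić [14] and Qiu, Ma, and Milzarek [15] prove descent estimates over such windows. The proof of gradient convergence in [15] fixes a partition into sufficiently short windows, bounds the iterates in each late window, derives a descent property, sums it, and transfers the conclusion from the ends of the windows to their interiors. These papers, like several of those above, also treat noise or momentum, which accounts for part of their length.

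We borrow the windows and observe that, in the setting of [1], the inequality

$$E(x_l)\le E(x_m)-t\|\nabla E(x_m)\|^2+Ct^2,\qquad t=\eta_m+\cdots+\eta_{l-1}, \tag{2}$$

holds for *all* $l>m$ and is the only estimate required. This simplifies the earlier proofs in three respects.

1. The mean value theorem, applied to the individual updates, gives (2) directly. There is no error vector to estimate, no descent lemma, and no smallness condition on $\eta_m$ or $t$.
2. Weak convergence follows by using (2) twice, once with $l=m+1$ and once with $t$ near a fixed number. We need neither (1), nor a lemma on sequences, nor a second recursion, nor a family of disjoint windows.
3. All three cases of strong convergence are settled by following one scalar, the distance to a limit point. The covering lemma and the coordinatewise extraction of subsequences in [1] disappear.

The remaining ideas are also classical. The second use of (2) is a discrete form of the direct proof of Barbălat's lemma [16]. For strong convergence we use a one-dimensional form of Ostrowski's argument that a bounded sequence with vanishing steps has a connected limit set [17], and the near-monotonicity of distances already used in [1]. Our contribution is the short route through these ideas. None of the cited results is invoked in the proofs.

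Section II describes the procedure and the assumptions. Section III states the results, Section IV proves them, and Section V concludes.

## II. The Online BP Training: Setting and Assumptions

As in [1], the network has $p$ inputs, $n$ hidden neurons, one output neuron, and a continuously differentiable activation function $g:\mathbb R\to\mathbb R$. Thresholds are absorbed into the weights. Hidden neuron $i$ has input weights $v_i\in\mathbb R^p$ and output weight $\omega_i$. We collect $\omega=(\omega_1,\dots,\omega_n)$ and $V=(v_1,\dots,v_n)$ into one vector $w=(\omega,V)$ of the Euclidean space $\mathbb R^{n(p+1)}$.

For training examples $(\xi^j,O^j)\in\mathbb R^p\times\mathbb R$, $0\le j<J$, the error function is

$$E=\sum_{j=0}^{J-1}E_j,\qquad E_j(w)=\frac12\Big(O^j-g\Big(\sum_{i=1}^n\omega_i\,g(v_i\cdot\xi^j)\Big)\Big)^2. \tag{3}$$

Given $w^0$ and learning rates $\eta_m>0$, the online BP training procedure is

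$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_j(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0. \tag{4}$$

We write $x_m=w^{mJ}$. The assumptions are those of [1]:

(A1) $g$ and $g'$ are bounded, and $g'$ is Lipschitz continuous;

(A2) the sequence $\{w^k\}$ is bounded;

(A3) $\sum_m\eta_m=\infty$, $\sum_m\eta_m^2<\infty$, and $\eta_m/\eta_{m+1}\to1$.

Using (A2), we fix a closed ball $B$ that contains every $w^k$.

*Remark 1:* The proofs do not use the condition $\eta_m/\eta_{m+1}\to1$, and they remain valid if the examples are permuted in each cycle. Such relaxations are known [5], [7]. The form of the network and (A1) enter the proofs only through Lemma A1.

## III. Main Results

Following [1], we call (4) *weakly convergent* if $\nabla E(w^k)\to0$. We call it *strongly convergent* if $w^k$ tends to a stationary point of $E$, that is, to a zero of $\nabla E$.

### A. Weak Convergence

The first lemma records the regularity of the network.

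*Lemma A1:* Under (A1)–(A3), each $\nabla E_j$ is bounded and Lipschitz continuous on $B$, and

$$\max_{0\le j\le J}\|w^{mJ+j}-x_m\|\to0\qquad(m\to\infty). \tag{5}$$

The second lemma is inequality (2). We state it for a general function $\varphi$ in place of $E$, since the proof is the same and strong convergence uses one other choice.

*Lemma A2:* Assume (A1)–(A3), and let $\varphi$ be a continuously differentiable function of $w$ whose gradient is Lipschitz continuous on $B$.

i) There is a constant $C$ such that, for all $l>m\ge0$ and $t=\eta_m+\cdots+\eta_{l-1}$,

$$\varphi(x_l)\le\varphi(x_m)-t\,\langle\nabla\varphi(x_m),\nabla E(x_m)\rangle+Ct^2. \tag{6}$$

ii) If $\langle\nabla\varphi,\nabla E\rangle\ge0$ on $B$, then $\varphi(x_m)$ has a finite limit.

*Theorem A:* Under (A1)–(A3), procedure (4) is weakly convergent:

$$\lim_{m\to\infty}\|\nabla E(w^{mJ+j})\|=0,\qquad 0\le j<J.$$

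### B. Strong Convergence

The additional conditions of [1] are the following:

(B1) the set of stationary points of $E$ is at most countable;

(B2) for all $w=(\omega,V)$, all $\omega'$, and all $v_i'$,

$$\langle\nabla_\omega E(w),\omega-\omega'\rangle\ge0,\qquad\langle\nabla_{v_i}E(w),v_i-v_i'\rangle\ge0\quad(1\le i\le n);$$

(B3) every point has a neighborhood on which $\nabla E$ is injective.

*Theorem B:* Under (A1)–(A3) and any one of (B1), (B2), and (B3), procedure (4) is strongly convergent: there is a point $w^*$ such that $w^k\to w^*$ and $\nabla E(w^*)=0$.

*Remark 2:* Taken literally, (B2) forces $\nabla E\equiv0$, because $\omega'$ and $v_i'$ are arbitrary. We make no use of this. We need only the following consequence of adding the inequalities in (B2):

$$\langle\nabla E(w),w-w^*\rangle\ge0\quad\text{for all }w\in B\text{ and all stationary }w^*\in B. \tag{7}$$

This weaker condition holds, for instance, whenever $E$ is convex on $B$.

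*Remark 3:* Beyond its two theorems, [1, Remark 3] argues informally that an analytic $g$ always gives convergence to a local minimizer. That assertion is false as stated, and we do not claim it. Take $g=\tanh$, $n=J=1$, $\xi^0=(1,0,\dots,0)$, and $O^0=1$, so that

$$E=\tfrac12\big(1-\tanh(\omega_1\tanh v_{11})\big)^2.$$

The origin is a saddle point, and a run started there never moves. Moreover, for $p=2$ the stationary points fill a line, so analyticity does not imply (B1). For convergence to a stationary point of an analytic function, under further conditions on the learning rates, see [5] and [14].

## IV. Proofs of Results

*Proof of Lemma A1:* By (3) and the chain rule, each component of $\nabla E_j$ is built from constants, the coordinates of $w$, $g$, and $g'$ by finitely many sums, products, and compositions. By (A1), these building blocks are bounded and Lipschitz continuous on bounded sets, and the three operations preserve that property. This proves the first claim. By (4), the left side of (5) is then $O(\eta_m)$, and $\eta_m\to0$ by (A3). ∎

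*Proof of Lemma A2:* Let $K$ be both a bound and a Lipschitz constant on $B$ for $\nabla\varphi$ and all the $\nabla E_j$. The polygonal path through $w^{mJ},w^{mJ+1},\dots,w^{lJ}$ lies in $B$ and has length at most $JKt$. All its points are therefore within $JKt$ of $x_m$.

Let $k=sJ+j$ with $m\le s<l$ and $0\le j<J$. The mean value theorem gives a point $z$ between $w^k$ and $w^{k+1}$ such that

$$\begin{aligned}
\varphi(w^{k+1})-\varphi(w^k)&=-\eta_s\langle\nabla\varphi(z),\nabla E_j(w^k)\rangle\\
&\le-\eta_s\langle\nabla\varphi(x_m),\nabla E_j(x_m)\rangle+2JK^3t\,\eta_s .
\end{aligned}$$

The inequality holds because replacing $z$, and then $w^k$, by $x_m$ changes the inner product by at most $K^2\cdot JKt$ each time. Summing over $j$ and $s$ gives (6) with $C=2J^2K^3$.

For ii), take $l=m+1$ in (6). The sequence $\varphi(x_m)+C\sum_{s\ge m}\eta_s^2$ is then nonincreasing. It is bounded below by $\min_B\varphi$, so it converges. Its second term tends to zero, so $\varphi(x_m)$ converges too. ∎

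*Proof of Theorem A:* Apply Lemma A2 with $\varphi=E$. By ii), $E(x_m)$ converges.

Fix $\tau>0$. For each $m$, let $l>m$ be the first index with $t=\eta_m+\cdots+\eta_{l-1}\ge\tau$, which exists because $\sum_s\eta_s=\infty$. Then $\tau\le t<\tau+\eta_{l-1}$, so $t\to\tau$ as $m\to\infty$. By (6),

$$\|\nabla E(x_m)\|^2\le\frac{E(x_m)-E(x_l)}{t}+Ct,$$

and the right side tends to $C\tau$. Since $\tau$ is arbitrary and $C$ does not depend on it, $\nabla E(x_m)\to0$. By Lemma A1, $\nabla E(w^{mJ+j})\to0$ for every $j$. ∎

*Proof of Theorem B:* By Theorem A and continuity, every limit point of the bounded sequence $\{x_m\}$ is stationary. Fix one such point $w^*$ and put $r_m=\|x_m-w^*\|$, so that $\liminf r_m=0$. By (5), it suffices to prove that $r_m\to0$.

Under (B2), inequality (7) lets us apply Lemma A2 ii) to $\varphi(w)=\|w-w^*\|^2$. Hence $r_m$ converges, and its limit is $0$.

Under (B1) or (B3), suppose that $\rho=\limsup r_m>0$, and let $0<r<\rho$. Infinitely many $m$ satisfy $r_m\le r<r_{m+1}$. Along these indices $r_m\to r$, because $r_{m+1}-r_m\to0$ by (5). A limit point of the corresponding $x_m$ is thus a stationary point at distance exactly $r$ from $w^*$. As $r\in(0,\rho)$ was arbitrary, the zeros of $\nabla E$ are uncountable and accumulate at $w^*$. The first conclusion contradicts (B1), and the second contradicts (B3). ∎

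## V. Conclusion

Both convergence theorems of [1] follow, under their original hypotheses, from inequality (6). Proving it for any number of cycles costs no more than proving it for one, and the freedom to choose that number replaces the longest part of the standard argument. The same proof applies to any finite sum of functions with locally Lipschitz gradients, including the errors of deeper networks, provided the weights stay bounded.
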